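# Template Matching by Rank Correlation in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank correlations compare a template with a signal regardless of any increasing change of intensity. Evaluating them directly at all positions takes about $NK$ operations for a signal of $N$ samples and a template of $K$ samples. We give a randomized algorithm that computes the Kendall distance, the Spearman distance and the Spearman footrule at every position, within a factor $1\pm\varepsilon$, in $\varepsilon^{-2}N\log^{O(1)}N$ time. It applies to arbitrary real signals, images and volumes with box-shaped templates, and ties are allowed. In one dimension we prove a more general reduction. Take any measure that sums a metric discrepancy over pairs of samples and has polynomially bounded range. If a single comparison on a subset of the samples takes near-linear time, then so does approximating the measure at all positions. Under the Orthogonal Vectors hypothesis, this fails for triples of samples.

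**Keywords:** Kendall's tau, Spearman's rho, Order-preserving matching, Importance sampling, Template matching

## 1. Introduction

Template matching compares a template $t$ of $K$ samples with every window $x^s$ of a signal $x$ of $N$ samples, in order to find
$$\arg\min_s D(s),$$
where $D(s)$ is a dissimilarity between $x^s$ and $t$. When the two come from different sensors or exposures, their intensities may be related by an unknown increasing map. The usual remedy is to compare ranks [2, 3]. The Kendall distance counts the pairs of samples that window and template order differently. The Spearman distance sums the squared changes of rank.

The cost of the search depends on the measure and on how much work the positions can share. One rank comparison takes $O(K\log K)$ time [4], so a full search takes $O(NK\log K)$. The known ways of sharing work are as follows.

- **Convolution and folding.** The FFT gives all cross-correlations at once. Hsieh, Lu and Pei [1] first fold the signal modulo two coprime integers, which locates a long template in a random binary signal with $O(N)$ additions and $O(K\log K)$ multiplications. They leave other similarity measures as future work. Near-linear approximations are known for measures that add up distances between aligned samples [5, 6]. Rank measures are not of this form. With $L$ gray levels they reduce to $L^2$ convolutions, which helps only for small $L$.
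- **Sampling and pruning.** A few random pairs per position give Kendall's $\tau$ up to an additive constant. Distinguishing among good matches needs relative accuracy, which by uniform sampling costs about $1/(1-\tau)$ pairs per position. Transitive elimination [7] discards positions by a triangle inequality for correlation, but its savings depend on the data.
- **Order-preserving matching.** In one dimension, the windows at rank distance zero can be found in near-linear time [8], and those within $k$ deleted samples in about $Nk$ time [9]. For an $n\times n$ image and an $m\times m$ template, the best bound we know for distance zero is $O(n^2m)$ [10].

In this paper we show that rank measures can be approximated almost as cheaply as cross-correlation can be computed. The results are three-fold.

1. For box-shaped templates in dimension $d\le3$, the Kendall and Spearman distances at all positions can be approximated within $1\pm\varepsilon$ in $\varepsilon^{-2}N\log^{O(1)}N$ time, with high probability (Theorem 6). Nothing is assumed about the data. We know of no earlier near-linear algorithm with this guarantee, even for $d=1$. As a special case, exact order-preserving matching in images and volumes takes near-linear randomized time.
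2. For $d=1$ the same holds for every metric measure on pairs of samples, provided that it has polynomially bounded range and a near-linear evaluator on subsets of a window (Theorem 7). The evaluator is used as a black box.
3. The second result does not extend to triples unless the Orthogonal Vectors hypothesis fails (Theorem 8).

Several ingredients are borrowed. The triangle inequality between positions is used in [7]. Logarithmically many alignments suffice to encode approximate occurrences in [11], and we obtain a similar effect from dissociated sets [12]. Theorem 3 extends inequalities of [13, 14]. The estimator is of Karp–Luby type [15], and the dense intervals in Theorem 4 are familiar from monotonicity testing [16]. The main new steps are a way to move pairs of samples between positions without leaving the template, and a way to bound their contribution while reading only the template's corners.

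## 2. Notations

The signal $x$ is a real array on a box in $\mathbb Z^d$ with sides $n_1,\dots,n_d$ and $N$ points. The template $t$ is an array on $W=\prod_i\{0,\dots,m_i-1\}$, where $m_i\le n_i$ and $K=|W|$. A *position* is a vector $s$ such that $s+W$ lies in the signal's box, and $x^s_j=x_{s+j}$ for $j\in W$. The cyclic windows of [1] reduce to this case by repeating the signal along each axis.

Throughout, $d\le3$, $0<\varepsilon\le1$, and $p\ge1$ is a fixed integer. The notation $\tilde O$ hides powers of $\log N$. Arithmetic, comparisons and random draws have unit cost. "With high probability" means with probability at least $1-N^{-c}$, for any fixed $c$. We use orthogonal range counting: in fixed dimension, after $\tilde O(n)$ preprocessing of $n$ points, the points in a box can be counted in $\tilde O(1)$ time [17].

**Pairwise measures.** Let $P=\{j,j'\}\subseteq W$, with $j$ lexicographically first. A *feature* $\phi(u;P)$ of an array $u$ is a point of a metric space that depends only on $u_j$, $u_{j'}$ and the lag $j'-j$. Put
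$$c_s(P)=\operatorname{dist}\big(\phi(x^s;P),\phi(t;P)\big),\qquad D_\phi(s)=\sum_{P\subseteq W}c_s(P)^p .$$
The Kendall distance $D_{\rm Ken}$ is the case $\phi(u;P)=\frac12\operatorname{sgn}(u_{j'}-u_j)$, with the usual metric on the line and $p=1$. A reversed pair costs $1$, and a pair tied in exactly one array costs $\frac12$.

**Ranks.** Two points are *partners* at $s$ if their pair has nonzero Kendall cost. For $j\in U\subseteq W$, let $\deg^U_s(j)$ be the number of partners of $j$ in $U$. Let $r_j$ and $r'_j$ be the ranks of $t_j$ and $x^s_j$ within $U$, where tied samples receive their average rank. The *displacement* of $j$ is $e^U_s(j)=|r_j-r'_j|$. Both functions are zero outside $U$, and we omit $U$ when $U=W$. Define
$$D_p(s)=\sum_j e_s(j)^p .$$
Then $D_1$ is the footrule and $D_2$ is the Spearman distance. Without ties, Kendall's and Spearman's coefficients satisfy $1-\tau=4D_{\rm Ken}/(K^2-K)$ and $1-\rho=6D_2/(K^3-K)$.

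Suppose there are no ties. Then $r'_j-r_j$ is the number of partners below $j$ in the template's order minus the number above it. Also, the two rank differences of a pair of partners have opposite signs. Hence, writing $e=e_s^U$,
$$e(j)\le\deg_s^U(j),\qquad |r_j-r_{j'}|<e(j)+e(j')\ \text{ for partners }j,j'\in U. \tag{1}$$

## 3. Proposed Method

We keep a set $C$ of candidate positions known to satisfy $D(s)\le\delta$, and halve $\delta$ repeatedly. If $a$ and $a'$ are candidates, the template nearly repeats itself under the shift $a-a'$. Logarithmically many such shifts generate all the ones we need. It follows that every bad pair at a candidate is a translate of a bad pair at one of a few *anchors*. Sampling near the anchors' bad pairs then estimates $D(s)$ within $O(\varepsilon\delta)$, however small $\delta$ is.

Each round of Algorithm 1 consists of four operations.

1. **Anchor selection:** choose the anchors, and connect each candidate to them by a short route.
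2. **Comparison at the anchors:** record where the bad pairs of each anchor lie.
3. **Distance estimation:** sample from these records for each candidate.
4. **Candidate pruning:** report the large distances and keep the other candidates.

> **Algorithm 1.** Input: $x,t,\varepsilon$, and bounds $\delta_{\min},\delta_{\max}$ on the nonzero values of $D$.
>
> 01. $C\leftarrow$ all positions; $\delta\leftarrow\delta_{\max}$.
> 02. **while** $\delta\ge\delta_{\min}$:
> 03. &emsp; Compute anchors and routes for $C$.
> 04. &emsp; Compare the template with the signal at the anchors.
> 05. &emsp; For each $s\in C$, compute $\hat D(s)$ with $|\hat D(s)-D(s)|\le\varepsilon\delta/8$.
> 06. &emsp; For each $s\in C$ with $\hat D(s)>\delta/4$, output $\hat D(s)$ and delete $s$ from $C$.
> 07. &emsp; $\delta\leftarrow\delta/2$.
> 08. Output $0$ for each remaining $s\in C$.

### 3.1. Anchor selection

A translated pair must stay inside $W$, so we classify pairs by the room they have to move. For $j\in W$ let $b_i(j)=\min(j_i+1,\,m_i-j_i)$ be its distance from the border along axis $i$. A *scale* is a vector $w$ of powers of two with $1\le w_i\le m_i$. Define
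$$Q_w=\{j\in W: w_i\le b_i(j)<2w_i\ \ \forall i\},\qquad S_w=\{j\in W: b_i(j)<3w_i\ \ \forall i\}.$$
The sets $Q_w$ partition $W$. The corner set $S_w$ has at most $6^d\prod_iw_i$ points. Each of these sets is a union of at most $2^d$ boxes.

A *type* is a triple $\theta=(k,\sigma,w)$ consisting of an axis $k$, a sign $\sigma$ and a scale. There are $\tilde O(1)$ types. The offsets of type $\theta$ are
$$O_\theta=\{o\in\mathbb Z^d:\ |o_i|\le w_i/2\ \ \forall i,\ \ \sigma o_k\ge0\}.$$

**Theorem 1.** *(a) Every pair $P\subseteq W$ has a type $\theta=(k,\sigma,w)$ such that, for all $o\in O_\theta$, the pair $P+o$ lies in $W$ and meets $S_w$. If $d=1$, it lies in $S_w$.*

*(b) If $P\subseteq Q_w$, then $P+o\subseteq S_w$ for every type $\theta$ of scale $w$ and every $o\in O_\theta$.*

*Proof.* Let $P=\{j,j'\}$, $\ell_i=1+\min(j_i,j'_i)$ and $h_i=m_i-\max(j_i,j'_i)$. Then $P+o\subseteq W$ exactly when $-\ell_i<o_i<h_i$ for all $i$. Moreover
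$$\min(b_i(j),b_i(j'))=\min(\ell_i,h_i),\qquad \max(b_i(j),b_i(j'))\le\max(\ell_i,h_i).$$
Since $d\le3$, one of the two points, say $j$, attains the minimum on all axes except possibly one. Let $k$ be that axis, or any axis if there is no exception.

For $i\ne k$, let $w_i$ be the largest power of two not exceeding $\min(\ell_i,h_i)$. Let $w_k$ be the largest power of two not exceeding $\max(\ell_k,h_k)$. Take $\sigma=+1$ if $h_k\ge\ell_k$, and $\sigma=-1$ otherwise. Every $o\in O_\theta$ then keeps $P$ in $W$.

We have $b_i(j)<2w_i$ for all $i$, so $b_i(j+o)<3w_i$. When $d=1$, this also holds for $j'$. This proves (a). In (b), both points satisfy $w_i\le b_i<2w_i$, and an offset changes $b_i$ by at most $w_i/2$. ∎

Let $R=O(\log N)$ be the largest integer with $2^R\le(3R)^3N$.

**Theorem 2.** *Given a set $C$ of positions and a type $\theta=(k,\sigma,w)$, one can compute the following in $\tilde O(N)$ time:*

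- *a set $A_\theta\subseteq C$ of anchors with $|A_\theta|\,|S_w|=\tilde O(N)$;*
- *for each $s\in C$, a route $\mathcal L_\theta(s)$, which is a list of at most $2R+1$ elements $(a,o)\in A_\theta\times O_\theta$.*

*For every feature, and every pair $P$ with $P+O_\theta\subseteq W$, they satisfy*
$$c_s(P)\le\sum_{(a,o)\in\mathcal L_\theta(s)}c_a(P+o). \tag{2}$$

*Proof.* Cut the positions into cells with sides $1+\lfloor w_i/2R\rfloor$. There are at most $(4R)^dN/\prod_iw_i$ cells. In each cell that meets $C$, choose as representative a candidate $a$ minimizing $\sigma a_k$. For $s\in C$, let $a(s)$ be the representative of its cell and put $q_s=s-a(s)$. Then
$$|(q_s)_i|\le w_i/2R,\qquad \sigma(q_s)_k\ge0. \tag{3}$$

Scan the vectors $q_s$. Select $q_s$ whenever it is not a combination of the previously selected vectors with coefficients in $\{-1,0,1\}$. The selected vectors have distinct subset sums. If there are $r\ge1$ of them, then $2^r\le\prod_i(2rm_i+1)\le(3r)^3N$, so $r\le R$.

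By (3), all these combinations lie in the box $|o_i|\le w_i/2$, which has $O(K)$ points. We keep them in a table with one representation each, and update the table in $\tilde O(K)$ time after each selection. The scan therefore takes $\tilde O(N)$ time and represents every $q_s$.

The anchors are the representatives together with the positions $s$ whose $q_s$ was selected. Their number satisfies the stated bound.

Fix $s\in C$. In the representation of $q_s$, place the terms with coefficient $+1$ first. Along the partial sums $o$, the quantity $\sigma o_k$ rises from $0$ and then falls to $\sigma(q_s)_k\ge0$. So every partial sum lies in $O_\theta$.

Consecutive partial sums $o,o'$ satisfy $o'-o=a-a'$ for two anchors $a,a'$. The window $x^a$ on $P+o$ and the window $x^{a'}$ on $P+o'$ thus consist of the same two signal samples. By the triangle inequality,
$$\operatorname{dist}\big(\phi(t;P+o),\phi(t;P+o')\big)\le c_a(P+o)+c_{a'}(P+o').$$
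Put $(a,o)$ and $(a',o')$ on the route. These steps lead from $\phi(t;P)$ to $\phi(t;P+q_s)$.

Finally, $x^s$ on $P$ consists of the same samples as $x^{a(s)}$ on $P+q_s$. Adding $(a(s),q_s)$ to the route gives (2). ∎

### 3.2. Comparison at the anchors

An anchor of scale $w$ may use only $\tilde O(|S_w|)$ time. For $d=1$ this suffices, since both points of each relevant pair lie in $S_w$. For $d=2,3$ the second point may be anywhere in $W$. We deal with it using the transitivity of order. We begin by relating partners to displacements.

**Theorem 3.** *(a) Let the vertices of a finite graph have weights $e(j)\ge0$. Suppose that, for every $\lambda\ge0$, each vertex $j$ has at most $\kappa\lambda$ neighbors $j'$ with $\max(e(j),e(j'))\le\lambda$. Then the degree vector has $\ell_p$ norm at most $4\kappa\|e\|_p$.*

*(b) At every position, with ties allowed, $\|\deg_s\|_p\le64\|e_s\|_p$.*

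*Proof.* (a) Let $j$ have degree $n>0$, and put $\lambda=n/2\kappa$. If $e(j)\ge\lambda$, then $n^p\le(2\kappa e(j))^p$. Otherwise at least $n/2$ neighbors $j'$ have $e(j')>\lambda>e(j)$, and so
$$n^p\le2\sum_{j'\sim j,\ e(j')>e(j)}(2\kappa e(j'))^{p-1}.$$
A given $j'$ occurs in this sum for at most $\kappa e(j')$ vertices $j$. The $p$-th powers of the degrees therefore add up to at most $2(2\kappa)^p\|e\|_p^p$.

(b) Let $j,j'$ be partners with displacements at most $\lambda$. The numbers $r_{j'}-r_j$ and $r'_{j'}-r'_j$ have different signs in $\{-,0,+\}$ and differ by at most $2\lambda$. So both have absolute value at most $2\lambda$, and at least one is nonzero.

If $n$ samples are strictly larger than a given sample and at most as large as another, the average ranks of these two samples differ by at least $n/2$. In each array, therefore, at most $4\lambda$ samples on each side of $j$ have a nonzero rank difference of at most $2\lambda$ from it. Part (a) applies with $\kappa=16$. ∎

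A *table* is a nonnegative function $g$ supported on $W$, stored so that three operations take $\tilde O(1)$ time: evaluating $g$, reading $\|g\|_p^p$, and drawing $j$ with probability proportional to $g(j)^p$. An *envelope* is a sum of $\tilde O(1)$ translated tables, stored as a list of pointers and offsets. Its *weight* is the sum of the $\ell_p$ norms of its tables.

For the rest of this subsection, assume that neither $x$ nor $t$ has ties and that
$$\|\deg_s\|_p\le\Delta\quad\text{for all }s\in C. \tag{4}$$

We first treat pairs inside a single $Q_w$. For each type of scale $w$ and each of its anchors $a$, compute the table $\deg_a^{S_w}$ by range counting, and sort its entries by value. This takes $\tilde O(N)$ time in total. For $s\in C$ put
$$g_{s,w}(j)=\sum_{(a,o)\in\mathcal L_{(1,+1,w)}(s)}\deg_a^{S_w}(j+o).$$
By Theorem 1(b) and (2), each partner pair inside $Q_w$ is translated to a partner pair inside $S_w$ by some element of the route. For a fixed element, distinct partners of $j$ have distinct translates. Hence $g_{s,w}$ is an envelope of weight at most $(2R+1)\Delta$, and
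$$\deg_s^{Q_w}\le g_{s,w}. \tag{5}$$

The next theorem adds a corner set to $Q_{w'}$, at a cost that depends only on the corner set.

**Theorem 4.** *After $\tilde O(N)$ preprocessing, the following holds. Given $a\in C$ and scales $w,w'$, one can compute in $\tilde O(|S_w|)$ time an envelope of weight $\tilde O(\Delta)$ that is everywhere at least $\deg_a^{S_w\cup Q_{w'}}$.*

*Proof.* Write $S=S_w$, $Q=Q_{w'}$, $U=S\cup Q$, $g=g_{a,w'}$ and $e=e_a^U$. Let $r_j$ be the rank of $t_j$ in $U$. Partners and degrees refer to position $a$.

*Preprocessing.* For every $(w,w')$, sort $U$ by template value. Call $j\in U$ *crowded* if $j\in S$, or if for some power of two $\lambda\ge1$ more than $\lambda/8$ points of $S$ lie within rank distance $\lambda$ of $j$. By double counting, each $\lambda$ contributes at most $24|S|$ points, and only $\lambda<8|S|$ can contribute. So there are $\tilde O(|S|)$ crowded points. Prefix sums find them in $\tilde O(K)$ time.

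We also build a range counting structure on the points $(z,x_z)$ of the signal. Since $U$ is a union of $O(1)$ disjoint boxes, it gives any value $e(j)$ in $\tilde O(1)$ time.

*An explicit set.* In each table of $g$, mark the $|S|$ largest entries. Let $\eta$ be the sum, over these tables, of the largest unmarked entry, taken as zero if there is none. Then $\eta|S|^{1/p}\le(2R+1)\Delta$.

Let $X$ consist of the crowded points and of the points of $Q$ at which some table of $g$ contributes a marked entry. Then $S\subseteq X\subseteq U$ and $|X|=\tilde O(|S|)$. By (5), every $j\in U\setminus X$ has $\deg^Q(j)\le\eta$.

*Points in $X$.* Suppose $j\in X$ has $n^+$ partners above it and $n^-$ partners below it in the template's order on $U$. Then
$$\deg^U(j)=e(j)+2\min(n^+,n^-).$$
If all upper partners lie in $X$, then $n^+\le\deg^X(j)$. Otherwise take an upper partner $j'\notin X$. Each lower partner $j''$ satisfies
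$$t_{j''}<t_j<t_{j'},\qquad x^a_{j''}>x^a_j>x^a_{j'},$$
so it is also a partner of $j'$. The lower partners outside $X$ lie in $Q$, so there are at most $\eta$ of them. Thus $n^-\le\eta+\deg^X(j)$. In both cases
$$\deg^U(j)\le f(j):=e(j)+2\eta+2\deg^X(j).$$
Set $f=0$ outside $X$. The table $f$ is computed in $\tilde O(|X|)$ time. By (1) and (4),
$$\|f\|_p\le3\Delta+2\eta|X|^{1/p}=\tilde O(\Delta).$$

*Points outside $X$.* For $j\in U$ put
$$\gamma(j)=\big|\{j'\in S:\ 0<|r_j-r_{j'}|<2e(j')\}\big|.$$
Let $j\in U\setminus X$. It has at most $g(j)$ partners in $Q$. By (1), its partners $j'\in S$ with $e(j')\ge e(j)$ are counted by $\gamma(j)$.

If it has any other partners in $S$, then $e(j)\ge1$, and they lie within rank distance $2e(j)$ of $j$. Take the power of two $\lambda\in[2e(j),4e(j))$. Since $j$ is not crowded, there are at most $\lambda/8\le e(j)/2\le\deg^U(j)/2$ such partners. Therefore
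$$\deg^U(j)\le2g(j)+2\gamma(j).$$

As a function of $r_j$, the function $\gamma$ is constant on each of $O(|S|)$ intervals. With the presorted order of $U$, it can be stored as a table in $\tilde O(|S|)$ time.

To bound its norm, let $\bar e$ equal $e$ on $S$ and zero elsewhere. Join $j,j'\in U$ when $0<|r_j-r_{j'}|<2\max(\bar e(j),\bar e(j'))$. The degrees of this graph dominate $\gamma$, and Theorem 3(a) applies with $\kappa=4$. Hence $\|\gamma\|_p\le16\Delta$.

The required envelope is $f+2g+2\gamma$. ∎

**Theorem 5.** *Suppose $x$ and $t$ have no ties and (4) holds. In $\tilde O(N)$ total time, one can compute for every $s\in C$ an envelope $E_s\ge\deg_s$ of weight $\tilde O(\Delta)$.*

*Proof.* For a type $\theta$ of scale $w$ and an anchor $a\in A_\theta$, let $E_{\theta,a}$ be the sum of the envelopes of Theorem 4 over all $w'$. The total time is $\tilde O(N)$ by Theorem 2.

Every pair that meets $S_w$ lies in some $S_w\cup Q_{w'}$. So $E_{\theta,a}(j)$ bounds the number of partner pairs at $a$ that contain $j$ and meet $S_w$. Put
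$$E_s(j)=\sum_\theta\ \sum_{(a,o)\in\mathcal L_\theta(s)}E_{\theta,a}(j+o).$$
Let $P\ni j$ be a partner pair at $s$, and let $\theta$ be its type from Theorem 1(a). By (2), some $(a,o)\in\mathcal L_\theta(s)$ makes $P+o$ a partner pair at $a$. That pair meets $S_w$ and contains $j+o$. Translation by $o$ is injective, so $E_s(j)\ge\deg_s(j)$. ∎

### 3.3. Distance estimation

Suppose an envelope $\sum_{u=1}^Mg_u(\cdot+o_u)$ of weight $\tilde O(\delta^{1/p})$ dominates $e_s$. Put
$$h(j)=\sum_ug_u(j+o_u)^p,\qquad Z=\sum_{j\in\mathbb Z^d}h(j)=\sum_u\|g_u\|_p^p=\tilde O(\delta).$$
Then $e_s(j)^p\le M^{p-1}h(j)$. If $Z=0$, the distance is zero.

Otherwise, draw $j$ with probability $h(j)/Z$ by first choosing a table and then a point. Let $y(j)\in[0,4e_s(j)^p]$ be a possibly random quantity, computable in $\tilde O(1)$ time, with $\sum_j\mathbb E\,y(j)=D(s)$. The estimator $Zy(j)/h(j)$ has mean $D(s)$ and lies in $[0,4M^{p-1}Z]$. By Hoeffding's inequality, the mean of $\tilde O(\varepsilon^{-2})$ independent copies is within $\varepsilon\delta/8$ of $D(s)$ with high probability.

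For $D_p$, take $y(j)=e_s(j)^p$, which is computed by range counting.

For $D_{\rm Ken}$ without ties, take $p=1$. Assign each partner pair to its point of larger displacement, with equal displacements decided lexicographically. By (1), every pair assigned to $j$ has template rank distance less than $2e_s(j)$. If $e_s(j)=0$, put $y(j)=0$. Otherwise draw $v$ uniformly from $\{\pm1,\dots,\pm2e_s(j)\}$. Put $y(j)=4e_s(j)$ if the point of template rank $r_j+v$ exists and forms a partner pair assigned to $j$, and put $y(j)=0$ if not. Then $\mathbb E\,y(j)$ is the number of pairs assigned to $j$, as required.

### 3.4. Candidate pruning

Assume that all estimates in Step 05 are accurate, and that $D(s)\le\delta$ on $C$ at the start of a round.

If $\hat D(s)>\delta/4$, then $D(s)>\delta/8$, so the output has error at most $\varepsilon D(s)$. Otherwise $D(s)\le3\delta/8<\delta/2$, so the assumption holds in the next round. Once $\delta<\delta_{\min}$, every remaining distance is zero.

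When $\delta_{\max}/\delta_{\min}\le N^{O(1)}$ there are $O(\log N)$ rounds. Each round uses fresh randomness, and a union bound covers all estimates. The numbers of samples are fixed in advance, so the time bounds hold even if an estimate fails.

### 3.5. Applications

We first apply the algorithm to rank measures.

**Theorem 6.** *Let $d\le3$ and let $p\ge1$ be a fixed integer. Let $x$ and $t$ be arbitrary real arrays on boxes, and let $D$ be $D_{\rm Ken}$ or $D_p$. In $\tilde O(N/\varepsilon^2)$ time one can compute values $\hat D(s)$ such that, with high probability,*
$$(1-\varepsilon)D(s)\le\hat D(s)\le(1+\varepsilon)D(s)\quad\text{at every position }s.$$

*Proof.* Break the ties in both arrays by the lexicographic order of the indices, and mark the resulting quantities with $\uparrow$. Do the same with the reverse order, and mark them with $\downarrow$. Both rules commute with translation.

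A pair tied in exactly one array is a partner pair under exactly one rule. A pair tied in both arrays is a partner pair under neither. Hence
$$D_{\rm Ken}=\tfrac12\big(D_{\rm Ken}^\uparrow+D_{\rm Ken}^\downarrow\big),$$
and for this measure it suffices to treat arrays without ties. There $D_{\rm Ken}(s)\le\delta$ gives $\|\deg_s\|_1\le2\delta$. Theorem 5 with $p=1$, together with (1), supplies the envelopes needed in Section 3.3. We take $\delta_{\min}=1$ and $\delta_{\max}=K^2$.

For $D_p$, the bound $D_p(s)\le\delta$ and Theorem 3(b) give $\|\deg_s\|_p\le64\delta^{1/p}$. Partners after tie-breaking were partners before it, so (4) holds under both rules. An average rank is the mean of the two tie-broken ranks, and therefore
$$e_s\le\tfrac12\big(e_s^\uparrow+e_s^\downarrow\big)\le E_s^\uparrow+E_s^\downarrow .$$
This is the envelope needed in Section 3.3. We take $\delta_{\min}=2^{-p}$ and $\delta_{\max}=K^{p+1}$.

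In both cases a round costs $\tilde O(N/\varepsilon^2)$, and Section 3.4 completes the proof. ∎

The minimizer of $\hat D$ is thus within a factor $(1+\varepsilon)/(1-\varepsilon)$ of the best match. With $\varepsilon=1/2$, the zeros of $\hat D_{\rm Ken}$ are, with high probability, exactly the order-preserving occurrences. They are found in $\tilde O(N)$ time.

In one dimension, no property of order is needed.

**Theorem 7.** *Let $d=1$, and let $D_\phi$ be a pairwise measure whose nonzero values lie in $[N^{-c},N^c]$ for a known constant $c$. Suppose that*
$$F_a(U)=\sum_{P\subseteq U}c_a(P)^p$$
*can be evaluated in time $T|U|$ for every position $a$ and every $U\subseteq W$, where $T\ge1$. Then $D_\phi$ can be approximated within $1\pm\varepsilon$ at all positions, with high probability, in $\tilde O(TN/\varepsilon^2)$ time.*

*Proof.* We implement Steps 04 and 05.

If $F_a(U)>0$, a pair $P\subseteq U$ can be drawn with probability $c_a(P)^p/F_a(U)$ in $O(T|U|)$ time, as follows. Maintain a family of pairs that is either all pairs inside one set, or all pairs across two disjoint sets $A,B$. The mass of the latter is $F_a(A\cup B)-F_a(A)-F_a(B)$. Halving the sets splits the family into at most four such families. Choose one in proportion to its mass and continue. The sizes decrease geometrically, which gives the time bound.

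For each type and each of its anchors $a$, compute $F_a(S_w)$. If it is positive, store $\tilde O(\varepsilon^{-2})$ independent pairs drawn from $S_w$ in this way. By Theorem 2, this costs $\tilde O(TN/\varepsilon^2)$ in total.

Fix $s\in C$. List the elements of all its routes as $(a_u,o_u)$ for $u\le M=\tilde O(1)$, with corresponding corner sets $S^u$. Put
$$G(P)=\sum_{u:\ P+o_u\subseteq S^u}c_{a_u}(P+o_u)^p .$$
Theorem 1(a) and (2) give $c_s(P)^p\le M^{p-1}G(P)$ for all $P\subseteq W$. Define $\psi(P)=c_s(P)^p/G(P)$ when $P\subseteq W$ and $G(P)>0$, and $\psi(P)=0$ otherwise. Then
$$D_\phi(s)=\sum_{u=1}^MF_{a_u}(S^u)\ \mathbb E\,\psi(P_u-o_u),$$
where $P_u$ is drawn from the distribution of anchor $a_u$ on $S^u$. Terms of zero mass are omitted.

Each coefficient is at most $\delta$, because anchors are candidates. The function $\psi$ lies in $[0,M^{p-1}]$ and is evaluated in $O(MT)$ time. By Hoeffding's inequality, the stored pairs estimate each expectation within $\varepsilon/8M$ with high probability. Different candidates share the stored pairs, which does not affect the union bound. Section 3.4 completes the proof. ∎

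For polynomially bounded integer samples, Theorem 7 applies with $T=O(\log K)$ to each of the following.

- **The Rand distance between labelings.** Here $\phi=\mathbf 1[u_j=u_{j'}]$ and $p=1$. It is evaluated by sorting and counting.
- **An offset-invariant absolute difference.** Here $\phi=u_j-u_{j'}$ and $p=1$. It is evaluated by sorting $x^s-t$.
- **The squared distance between self-distance matrices.** Here $\phi=|u_j-u_{j'}|$ and $p=2$. It is evaluated as in [18].

## 4. Limits of the Method

The results are asymptotic. The logarithmic factors are large, and we report no simulations.

The restriction to pairs in Theorem 7 cannot be lifted. The Orthogonal Vectors hypothesis, a consequence of the Strong Exponential Time Hypothesis [19], concerns two sets of $n$ vectors in $\{0,1\}^{\lceil\log^2n\rceil}$. It asserts that no randomized algorithm decides in time $n^{2-\Omega(1)}$ whether some vector of the first set is orthogonal to some vector of the second.

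**Theorem 8.** *There is a $0/1$ feature of triples, depending on three samples of polylogarithmic bit length, their lags and $K$, with the following properties. Its number of disagreements inside any $U$ can be evaluated in $\tilde O(|U|)$ time. Under the Orthogonal Vectors hypothesis, finding the positions with no disagreement requires $N^{2-o(1)}$ time, already for $d=1$.*

*Proof.* A sample is either a blank or a vector labeled by its set. A triple has feature $1$ when its outer points are $K-1$ apart, its first sample belongs to the first set, its middle sample belongs to the second set, and these two vectors are orthogonal. Only triples containing both ends of $W$ can contribute, which gives the evaluator.

Let the signal list the first set, then the second set, then $n$ blanks. Let the template consist of $K=2n+1$ blanks. For $0\le s<n$, the number of disagreements at $s$ is the number of vectors in the second set orthogonal to the $s$-th vector of the first. Since $N=3n$, the claim follows. ∎

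## 5. Conclusions and Future Work

The Kendall and Spearman distances between a box-shaped template and all windows of a signal, image or volume can be approximated to relative error $\varepsilon$ in $\tilde O(N/\varepsilon^2)$ time. In one dimension the same holds for every pairwise metric measure with polynomially bounded range and a near-linear evaluator on subsets. This answers the question left open in [1] for a broad class of measures, with no assumption that the signal is random.

Two cases remain open. One is templates of arbitrary shape. The other is dimension four and above, where each point of a pair can be the one nearer to the border on two axes, so that the proof of Theorem 1 fails.
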